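# The exact regret of linear models for the hazard rate under multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of $Y=XU$, with $U$ uniform on $[0,1]$ and independent of $X$. The hazard rate of $X$ is to be estimated on $[0,a]$, and is assumed bounded and $\beta$-Hölder on a larger interval, with known parameters. We determine the smallest remainder in an oracle inequality with leading constant one relative to a linear model. For a fixed smooth model containing the constants, estimators with values in the model cannot do better than $n^{-(2\beta+2)/(2\beta+3)}$. We construct an estimator, which leaves the model near $a$, whose remainder is of order $\ln(n)/n$. We prove that it is optimal, including the constant. The minimax orders are also found for trigonometric and spline models of dimension at most $n^{1/(2\beta+3)}$. Finally, for a fixed model, any polynomial improvement on the first rate costs a logarithmic factor at every constant hazard rate interior to the class, and we compute this cost exactly.

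**Keywords.** Hazard rate estimation. Multiplicative censoring model. Minimax regret. Improper estimator. Sharp oracle inequality.

**AMS Subject Classification.** 62G05; 62N02; 62C20.

## 1. Introduction

The object of this paper is the hazard rate $h=f_X/\bar F_X$ of a positive random variable $X$ with density $f_X$ and survival function $\bar F_X$. It has to be recovered on $A=[0,a]$ from
$$Y_i=X_iU_i,\qquad i=1,\dots,n, \tag{1}$$
where the $X_i$ are copies of $X$, the $U_i$ are uniform on $[0,1]$, and all these variables are independent.

Model (1) goes back to Vardi (1989). Rates for the density of $X$ are given by Andersen and Hansen (2001). Brunel et al. (2016) and Belomestny and Goldenshluger (2020) prove minimax results for pointwise risks. Unknown error distributions are treated by Brenner Miguel et al. (2024) and Johannes and Siebel (2026).

The work closest to ours is Chagny, Comte and Roche (2016). Let $S\subset\mathbb L^2(A)$ be a linear model of dimension $D$, with orthogonal projection $\Pi$. Their Proposition 3.1 gives an estimator with values in $S$ such that
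$$\mathbb E\|\widehat h-h\|^2\le C_1\|h-\Pi h\|^2+C\frac{D^3}{n}+CD\,\mathbb E\big(\widehat f_Y(a)-f_Y(a)\big)^2, \tag{2}$$
with $C_1>1$. The last term arises because their contrast requires the density $f_Y$ of $Y$ at the endpoint. For a $\beta$-Hölder hazard rate and the best bandwidth, it has order $Dn^{-p_0}$, where
$$p_0=\frac{2\beta+2}{2\beta+3}.$$

The strongest version of (2) has $C_1=1$: the estimator then does as well as the best element of $S$, however wrong the model is. The smallest possible remainder in this version is the minimax regret. We compute it, over the class of bounded Hölder hazard rates of Section 2.1. For trigonometric or spline models with $D\le n^{1/(2\beta+3)}$, the orders are the following.

| Estimators | Minimax regret |
|---|---|
| with values in $S$ | $D^3/n+Dn^{-p_0}$ |
| arbitrary | $D^3/n+D^2\ln(n)/n$ |

Thus, when $C_1=1$, both remainder terms of (2) are necessary for estimators in $S$. The second line is less expected. Even when $S$ consists of the constants, $\Pi h$ can only be estimated with squared error $n^{-p_0}$, and yet its risk can be matched up to $\ln(n)/n$. We obtain the exact constant in the second line when $D=o(\ln n)$. In the same range, we obtain the exact trade-off between the regret and the risk at a constant hazard rate.

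With direct observations, this is the problem of linear aggregation. Its rate is $D/n$, and it is reached inside $S$ (Tsybakov, 2003; Rigollet and Tsybakov, 2007). Estimators allowed to leave the model are called improper. They are known to improve the power of $n$ for finite, hence nonconvex, models (Juditsky et al., 2008). For linear classes, the gains found by Vaškevičius and Zhivotovskiy (2020) and Mourtada and Gaïffas (2019) concern the dimension or the constants of the problem. Mou et al. (2020) study optimal leading constants for projected equations with a randomly observed operator. We know of no earlier determination of the regret in model (1), nor of an earlier example where, for the squared loss, leaving a fixed linear space improves the power of $n$.

Our construction uses two classical devices, a one-step correction on a split sample and a Petrov–Galerkin projection. The new ingredient is a correction spread over all scales near $a$. The lower bounds combine the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with a change of measure in the spirit of Brown and Low (1996).

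The estimators are defined in Section 2. Section 3 gives the minimax regret. Section 4 gives the trade-off and a consequence for model selection. The proofs are in Section 5.

## 2. Estimation procedure

### 2.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(A)$. The notation $\|\cdot\|_q$ stands for the $\mathbb L^q$-norm of a function on its domain.

Fix $b>a$ and $\beta,L,M>0$, and let $\ell$ be the largest integer strictly smaller than $\beta$. The class $\mathcal P$ consists of the laws of $X$ such that
$$0\le h(x)\le M,\qquad |h^{(\ell)}(x)-h^{(\ell)}(y)|\le L|x-y|^{\beta-\ell},\qquad x,y\in[0,b].$$
The subclass $\mathcal P_0$ consists of the laws for which $h$ equals a constant $h_0\in(0,M)$ on $[0,b]$.

A model is a space $S\subset C^1(A)$ of dimension $D$, with orthonormal basis $(\varphi_j)$. It may depend on $n$. We assume throughout, for a fixed $\Phi$:

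- $(\mathcal M_1)$ $S$ contains the constants, and $D\le n^{1/(2\beta+3)}$.
- $(\mathcal M_2)$ For all $t\in S$, $\|t\|_\infty^2\le\Phi D\|t\|^2$ and $\|t'\|_\infty^2\le\Phi D^3\|t\|^2$.

The bound in $(\mathcal M_1)$ is the order of the dimension that balances $D^{-2\beta}$ and $D^3/n$. Assumption $(\mathcal M_2)$ follows from those of Chagny et al. (2016).

The results involve two quantities:
$$\kappa=\sum_j\varphi_j(a)^2=\sup_{t\in S,\ \|t\|=1}t(a)^2\in[1/a,\Phi D],\qquad v(P)=\frac{a^2f_Y(a)}{\bar F_X(a)^2}.$$
Two standard families satisfy $(\mathcal M_2)$ and have $\kappa\asymp D$. For trigonometric models, $\kappa=D/a$. For splines of fixed order $k\ge3$ on $2^m$ equal cells, the truncated power supported by the last cell gives $\kappa\ge(2k-1)2^m/a$.

The excess loss and the regret of an estimator $\widehat h\in\mathbb L^2(A)$ are
$$\mathcal E(\widehat h,P)=\|\widehat h-h\|^2-\|h-\Pi h\|^2,\qquad \mathcal R_n(\widehat h)=\sup_{P\in\mathcal P}\mathbb E_P\,\mathcal E(\widehat h,P).$$
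Unless stated otherwise, $c$, $C$, $n_0$ and the constants in $\asymp$ are positive and depend only on $(a,b,\beta,L,M,\Phi)$.

### 2.2. Estimation of scalar products

For a bounded function $u$ on $A$, set
$$Z_i(u)=\int_Au(x)\mathbf 1_{\{Y_i\ge x\}}dx+Y_iu(Y_i)\mathbf 1_{\{Y_i\in A\}}.$$
This statistic underlies the empirical norm of Chagny et al. (2016). Its mean is $\int_Au\bar F_X$.

Let $n_1=\lceil n^{9/10}\rceil$, and divide $A$ into $\lceil n_1^{1/3}\rceil$ equal cells. On a cell $E$, let $G$ be the average of $Z_i(\mathbf 1_E)/|E|$ over $i\le n_1$, truncated to $[e^{-aM},1]$. This is a pilot estimator of $\bar F_X$. We write $\mathbb E_G$ for the expectation given $Y_1,\dots,Y_{n_1}$.

For $\phi\in C^1(A)$, put
$$\widehat I(\phi)=\int_A\phi'(\ln G-1)+\frac1{n-n_1}\sum_{i>n_1}Z_i(\phi'/G),\qquad \nu(\phi)=\widehat I(\phi)-\mathbb E_G\widehat I(\phi).$$

**Lemma 2.1.** *Let $P\in\mathcal P$ and $n\ge n_0$. Then $\mathbb E_G\nu(\phi)^2\le C\|\phi'\|^2/n$. If $\phi(a)=0$, then*
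$$\widehat I(\phi)=\langle h,\phi\rangle+\nu(\phi)+\langle\Delta,\phi'\rangle,\qquad \Delta=\bar F_X/G-1-\ln(\bar F_X/G).$$
*Moreover, with $\bar\Delta=\|\Delta\|_\infty$, we have $\mathbb E\bar\Delta^2+\mathbb E\|G-\bar F_X\|_\infty^4\le Cn^{-11/10}$.*

### 2.3. Definition of the hazard rate estimators

Test functions must vanish at $a$, so we need cut-off functions. The first family is
$$\chi_w(x)=\sqrt{2/\pi}\int_{(a-x)/w}^{\infty}e^{-z^2/2}dz,\qquad \dot\chi_w=\frac{\partial\chi_w}{\partial w},\qquad x\in A,\ w>0.$$
For the second, fix a smooth function $\omega$ on $[0,\infty)$, supported in $[0,1]$, with $\omega(0)=1$ and $\int s^j\omega(s)ds=0$ for $0\le j\le\ell$. Set $\omega_w(x)=\omega((a-x)/w)$. Both $\chi_w$ and $\omega_w$ equal $1$ at $a$. By Taylor's formula,
$$|\langle h,\omega_w\rangle|\le Cw^{\beta+1},\qquad P\in\mathcal P,\ w\le a, \tag{3}$$
and the left-hand side vanishes on $\mathcal P_0$.

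*First step.* Let $R_0=1/(100\Phi D)$, so that $\kappa R_0\le1/100$. For $t\in S$, put $t^\circ=t-t(a)\chi_{R_0}$. Since $\|\chi_w\|^2\le w$, we have $\|t-t^\circ\|\le\|t\|/10$, and therefore $\langle t,t^\circ\rangle\ge0.9\|t\|^2$. Hence there are unique $\widehat t\in S$ and $Qh\in S$ such that
$$\langle\widehat t,t^\circ\rangle=\widehat I(t^\circ),\qquad\langle Qh,t^\circ\rangle=\langle h,t^\circ\rangle,\qquad t\in S.$$

*Second step.* Choose $\epsilon,r,R$ with
$$0<\epsilon\le1/3,\qquad 1/n\le r\le\epsilon R,\qquad R\le R_0. \tag{4}$$
Set $T=\ln(R/r)\ge1$ and $\mu=3/\epsilon$. For $w\in[r,R]$, let
$$\lambda(w)=1+2\epsilon+\frac{\epsilon\ln(w/r)}{T}+\frac wR\ \le\ 3.$$
We measure the residual $h-\widehat t$ near $a$ by
$$\widehat\xi(w)=\widehat I(\chi_R-\chi_w)-\langle\widehat t,\chi_R-\chi_w\rangle,\qquad\widehat\xi_0=\widehat I(\chi_r-\omega_r)-\langle\widehat t,\chi_r\rangle.$$
The estimator is
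$$\widehat h_{r,R}=\widehat t+\kappa\int_r^R\lambda(w)\widehat\xi(w)\dot\chi_w\,dw+\mu\kappa\,\widehat\xi_0\,\chi_r. \tag{5}$$

The idea is the following. Take $R=R_0$, $\rho=h-Qh$ and $\xi(w)=\langle\rho,\chi_R-\chi_w\rangle$. The first step has an excess bias of about $\kappa\xi(r)^2$. Removing it inside $S$ would require an estimate of $\xi(r)$, with variance of order $1/(nr)$. However,
$$2\Big\langle\rho,\ \kappa\int_r^R\xi(w)\dot\chi_w\,dw\Big\rangle=\kappa\,\xi(r)^2,$$
so the integral in (5) recovers the same amount outside $S$. It applies an estimate of variance $1/(nw)$ only to a region of width $w$. Each dyadic scale then costs about $\kappa^2/n$.

## 3. Upper and lower bounds on the regret

**Proposition 3.1.** *Assume (4) and $n\ge n_0$. Let $P\in\mathcal P$ and $B=\langle h-Qh,\chi_{R_0}-\chi_R\rangle$. Then*
$$\mathbb E_P\,\mathcal E(\widehat h_{r,R},P)\le(1+C\epsilon)\frac{v(P)\kappa^2}{\pi n}\ln\frac Rr+\frac C{\epsilon^3}\Big(\frac{D^3}n+\kappa\langle h,\omega_r\rangle^2+\kappa B^2\Big).$$

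Note that $B=0$ if $R=R_0$ or if $h\in S$. Our main result is that the choice $R=R_0$, $r=n^{-1/(2\beta+2)}$ is optimal. Let
$$v^*=e^{aM}\Big(a-a^2\int_a^be^{-M(x-a)}x^{-2}dx\Big).$$

**Theorem 3.1.** *Assume $(\mathcal M_1)$ and $(\mathcal M_2)$. For $n\ge n_0$, the infimum over all estimators satisfies*
$$\inf_{\widehat h}\mathcal R_n(\widehat h)\asymp\frac{D^3+\kappa^2\ln n}{n}.$$
*If $D^3=o(\kappa^2\ln n)$, and in particular if $S$ is fixed, then*
$$\inf_{\widehat h}\mathcal R_n(\widehat h)=(1+o(1))\,\frac{v^*\kappa^2}{2\pi(\beta+1)}\,\frac{\ln n}n.$$

The next result shows that this requires an improper estimator.

**Theorem 3.2.** *Assume $(\mathcal M_1)$ and $(\mathcal M_2)$. For $n\ge n_0$,*
$$\inf_{\widehat h\in S}\mathcal R_n(\widehat h)\ \asymp\ \inf_{\widehat h}\sup_{P\in\mathcal P}\mathbb E_P\big[\mathcal E(\widehat h,P)_+\big]\ \asymp\ \frac{D^3}n+\kappa n^{-p_0},$$
*where the first infimum is over estimators with values in $S$ and the second is over all estimators. If $S$ is fixed and $n$ is large, every estimator satisfies*
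$$\sup_{P\in\mathcal P}\mathbb P_P\big(\mathcal E(\widehat h,P)\ge c\kappa n^{-p_0}\big)\ge1/4.$$

For a fixed model, the rate $\ln(n)/n$ thus comes from a cancellation between positive and negative excess losses, and it cannot hold with high probability. Audibert (2007) found such a gap between expectation and deviation for progressive mixture rules. Here it holds for every estimator.

These lower bounds are specific to the leading constant one. Indeed, $Q$ is a projection onto $S$ of norm at most $11/9$, so (15) below gives $\mathbb E\|\widehat t-h\|^2\le C\|h-\Pi h\|^2+CD^3/n$.

## 4. Risk at a constant hazard rate and model selection

For a fixed model, $\widehat t$ has risk $O(1/n)$ when $h$ is constant. One might hope to keep this rate and have a small regret too. The following theorem gives the exact price of a small regret.

**Theorem 4.1.** *Assume $(\mathcal M_1)$ and $(\mathcal M_2)$, and let $p\in(p_0,1]$.*

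*(i) Suppose that $D=n^{o(1)}$ and $\mathcal R_n(\widehat h_n)\le n^{-p+o(1)}$. Then, for every $P_0\in\mathcal P_0$,*
$$\liminf_{n\to\infty}\frac{n}{\kappa^2\ln n}\,\mathbb E_{P_0}\|\widehat h_n-h_0\|^2\ \ge\ \frac{v(P_0)}{\pi}\Big(\frac p{p_0}-1\Big). \tag{6}$$

*(ii) Suppose that $D^3=o(\kappa^2\ln n)$. There is a sequence of estimators with $\mathcal R_n(\widehat h_n)\le n^{-p+o(1)}$ for which the normalised risk in (6) converges to the right-hand side, for all $P_0\in\mathcal P_0$.*

The logarithm is therefore paid at every exponential law with rate below $M$, and not only in the worst case. Theorem 4.1 also shows that a penalty of order $D_m^3/n$, as used by Chagny et al. (2016), cannot be the whole remainder in an adaptive inequality with constant one.

**Corollary 4.1.** *Let $(S_m)$ be the trigonometric or spline collection, with dimensions $D_m$, and let $K>0$. For large $n$, no estimator satisfies, for all $P\in\mathcal P$,*
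$$\mathbb E_P\|\widehat h-h\|^2\le\min_{m:\ \ln n\le D_m\le\ln^3n}\Big\{\inf_{t\in S_m}\|h-t\|^2+K\frac{D_m^3}n\Big\}.$$

By Theorem 3.1, each of these bounds can be achieved separately when $K$ is large enough.

## 5. Proofs

### 5.1. Preliminary remarks

**About the statistical framework.** From (1) and an integration by parts,
$$f_Y(y)=\int_y^\infty\frac{f_X(x)}xdx=\frac{\bar F_X(y)}y-\int_y^\infty\frac{\bar F_X(x)}{x^2}dx,\qquad\bar F_X(y)=\bar F_Y(y)+yf_Y(y). \tag{7}$$
The last identity gives the mean of $Z_i(u)$ and the bound $yf_Y(y)\le1$. Since $(y^2f_Y)'=2yf_Y-yf_X$, the function $y^2f_Y/\bar F_X^2$ is Lipschitz on $A$, uniformly over $\mathcal P$. Also,
$$v(P)=\frac1{\bar F_X(a)}\Big(a-a^2\int_a^\infty\frac{\bar F_X(x)}{\bar F_X(a)}\frac{dx}{x^2}\Big)\le v^*.$$
Letting $h_0\uparrow M$, with an arbitrarily large constant hazard rate after $b$, we get $\sup_{\mathcal P_0}v=v^*$.

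For $u$ with values in a Hilbert space with norm $|\cdot|$, Minkowski's inequality gives
$$\big(\mathbb E|Z_1(u)|^2\big)^{1/2}\le\int_A|u(y)|dy+\Big(\int_A|u(y)|^2y^2f_Y(y)dy\Big)^{1/2}. \tag{8}$$

**About the cut-off functions.** With $s=a-x$,
$$\chi_w'(x)=\sqrt{2/\pi}\,w^{-1}e^{-s^2/(2w^2)},\qquad\dot\chi_w(x)=\sqrt{2/\pi}\,s\,w^{-2}e^{-s^2/(2w^2)}.$$
Thus $\chi_w$ increases with $w$, and by scaling
$$\|\chi_w'\|^2+\|\omega_w'\|^2+\|\dot\chi_w\|^2+\|\dot\chi_w'\|_1\le C/w,\qquad\|\chi_w'\|_1+\|\omega_w'\|_1\le C. \tag{9}$$
The nonnegative kernel $\dot\chi_w(x)$ has integral at most $1$ in each of its two variables. By the Cauchy–Schwarz inequality,
$$\Big\|\int_r^Rf(w)\dot\chi_w\,dw\Big\|^2\le\int_r^Rf(w)^2dw. \tag{10}$$

**About the perturbed laws.** Fix $P_0\in\mathcal P_0$. Constants in this paragraph may depend on $P_0$. Since $D=\int_A\sum_j\varphi_j^2\le a\Phi D$, the number $a_0=1/(2\Phi)$ is at most $a/2$.

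Let $\Gamma$ be smooth on $\mathbb R$ and supported in $[a_0,b]$. Let $P_\Gamma$ be the law with survival function $\bar F_\Gamma=\bar F_0e^{-\Gamma}$, where $\bar F_0$ is that of $P_0$. Its hazard rate on $[0,b]$ is $h_0+\Gamma'$. We call $\Gamma$ *admissible* if, for some $w\le1$,
$$\|\Gamma^{(k)}\|_\infty\le\eta_0w^{\beta+1-k}\quad(0\le k\le\ell+2),\qquad\eta_0=\min(1,h_0,M-h_0,L/2).$$
In that case $P_\Gamma\in\mathcal P$, because $|\Gamma'|\le\eta_0$ and
$$|\Gamma^{(\ell+1)}(x)-\Gamma^{(\ell+1)}(y)|\le\eta_0w^{\beta-\ell}\min(2,|x-y|/w)\le L|x-y|^{\beta-\ell}.$$

Let $f_\Gamma$ be the density of $Y$ under $P_\Gamma$. By (7), it equals $f_0$ on $[b,\infty)$, where we set $f_\Gamma/f_0=1$. On $(0,b]$, we have $f_\Gamma\ge f_0(b)>0$ and $|f_\Gamma-f_0|\le C(|\Gamma|+\|\Gamma\|_1)$. Hence
$$\|f_\Gamma/f_0-1\|_\infty\le C\|\Gamma\|_\infty,\qquad\mathsf d(\Gamma):=\int\frac{(f_\Gamma-f_0)^2}{f_0}\le C\|\Gamma\|_2^2. \tag{11}$$

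Write $g=\Gamma'|_A$ and $\widehat g=\widehat h-h_0$. Since $h_0\in S$,
$$\mathcal E(\widehat h,P_\Gamma)=\|\Pi g\|^2+\|\widehat g\|^2-2\langle\widehat g,g\rangle. \tag{12}$$
Integrating by parts against the unit vector $t\in S$ with $t(a)=\sqrt\kappa$ gives
$$\|\Pi g\|\ge\sqrt\kappa\,|\Gamma(a)|-\sqrt{\Phi D^3}\,\|\Gamma\|_1. \tag{13}$$

Now suppose that $\Gamma_\theta=\sum_{j=1}^J\theta_j\Gamma_j$ is admissible for all $\theta\in[-1,1]^J$, and abbreviate the index $\Gamma_\theta$ to $\theta$. Let $\mathbf E$ denote the expectation when $\theta$ is uniform on the cube and the sample is then drawn under $P_\theta$. Set $g_j=\Gamma_j'|_A$, $\tau_j=(1-\theta_j^2)/2$, and
$$V_\theta(y)=\sum_j\tau_j\frac{\partial\ln f_\theta(y)}{\partial\theta_j}\,g_j,\qquad\Sigma_1=\frac13\sum_j\|\Pi g_j\|^2,\qquad\Sigma_2=n\,\mathbf E\|V_\theta(Y_1)\|^2.$$
The following lemma is proved in Section 5.8.

**Lemma 5.1.** *Let $\gamma=\sup_\theta\|f_\theta/f_0\|_\infty(1+n\mathsf d(\Gamma_\theta))e^{n\mathsf d(\Gamma_\theta)}$. Every estimator with finite regret satisfies*

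*(a) $\mathcal R_n(\widehat h)\ge\Sigma_1-\Sigma_2$;*

*(b) $\mathcal R_n(\widehat h)\ge\Sigma_1-2\big(\gamma\,\Sigma_2\,\mathbb E_{P_0}\|\widehat h-h_0\|^2\big)^{1/2}$.*

*Moreover, let $q$ be the supremum of $\bar F_\theta(y)^2/(y^2f_\theta(y))$ over $\theta$ and over $y$ in the supports of the $\Gamma_j$. Then $q\le C$ and*
$$\sqrt{\Sigma_2/n}\le\Big(q\sum_{j,k}\mathbf E[\tau_j\tau_k]\,\langle g_j,g_k\rangle\int_{\mathbb R}\Gamma_j\Gamma_k\Big)^{1/2}+C\sum_j\|\Gamma_j\|_1\|g_j\|. \tag{14}$$

### 5.2. Proof of Lemma 2.1

The variance bound follows from (8) and $G\ge e^{-aM}$. If $\phi(a)=0$, integration by parts gives $\langle h,\phi\rangle=\int_A\phi'\ln\bar F_X$. On the other hand, $\mathbb E_G\widehat I(\phi)=\int_A\phi'(\ln G-1+\bar F_X/G)$. This proves the decomposition. Taylor's formula gives $\bar\Delta\le C\|G-\bar F_X\|_\infty^2$.

The variables $Z_i(\mathbf 1_E)/|E|$ are bounded by $Cn_1^{1/3}$, and by (8) so are their variances. The function $\bar F_X$ is $M$-Lipschitz on $A$. Truncation reduces the error and bounds it by $1$. Bernstein's inequality and a union bound therefore give
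$$\mathbb P\big(\|G-\bar F_X\|_\infty>x+Cn_1^{-1/3}\big)\le Cn_1^{1/3}\exp(-cn_1^{2/3}x^2),\qquad 0<x\le1.$$
Integrating, we obtain $\mathbb E\|G-\bar F_X\|^4_\infty\le Cn_1^{-4/3}\ln^2n\le Cn^{-11/10}$. $\square$

### 5.3. Proof of Proposition 3.1

Let $\bar t=\mathbb E_G\widehat t$. If $u\in S$ solves $\langle u,t^\circ\rangle=F(t)$ for a linear form $F$ on $S$, then $0.9\|u\|^2\le F(u)$, so that $\|u\|^2\le2\sum_jF(\varphi_j)^2$. By $(\mathcal M_2)$ and (9),
$$\sum_j\|(\varphi_j^\circ)'\|^2\le C(D^3+\kappa/R_0)\le CD^3.$$
Lemma 2.1 then yields
$$\|\bar t-Qh\|^2\le CD^3\bar\Delta^2,\qquad\mathbb E_G\|\widehat t-\bar t\|^2\le CD^3/n. \tag{15}$$
We split the risk of $\widehat h=\widehat h_{r,R}$ into its conditional squared bias and its conditional variance.

**Upper bound for the bias.** Set $\rho=h-\bar t$, $\xi(w)=\langle\rho,\chi_R-\chi_w\rangle$ and $\xi_0=\langle\rho,\chi_r\rangle$. By Lemma 2.1, $\mathbb E_G\widehat\xi(w)=\xi(w)+z(w)$ and $\mathbb E_G\widehat\xi_0=\xi_0+z_0$, where
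$$z(w)=\langle\Delta,\chi_R'-\chi_w'\rangle,\qquad z_0=\langle\Delta,\chi_r'-\omega_r'\rangle-\langle h,\omega_r\rangle.$$
By (9), $|z(w)|+w|z'(w)|\le C\bar\Delta$ and $|z_0|\le C\bar\Delta+|\langle h,\omega_r\rangle|$. Put
$$u_1=\kappa\int_r^R\lambda(\xi+z)\dot\chi_w\,dw,\qquad u_2=\mu\kappa(\xi_0+z_0)\chi_r.$$
Then $\mathbb E_G\widehat h-h=u_1+u_2-\rho$. Since $\rho-\Pi\rho=h-\Pi h$,
$$\|\mathbb E_G\widehat h-h\|^2-\|h-\Pi h\|^2\le\|\Pi\rho\|^2-\sum_{i=1}^2\big(2\langle\rho,u_i\rangle-2\|u_i\|^2\big). \tag{16}$$

*Control of $\Pi\rho$.* For $t\in S$, the definition of $\widehat t$ gives
$$\langle\rho,t\rangle=t(a)\langle\rho,\chi_{R_0}\rangle-\langle\Delta,(t^\circ)'\rangle.$$
Furthermore,
$$\langle\rho,\chi_{R_0}\rangle=\xi(r)+\xi_0+B+\langle Qh-\bar t,\chi_{R_0}-\chi_R\rangle.$$
Using (15) and $\kappa\|\chi_{R_0}-\chi_R\|^2\le1$, we get $\|\Pi\rho\|\le\sqrt\kappa(|\xi(r)|+|\xi_0|+|B|)+CD^{3/2}\bar\Delta$. As $2(1+1/\epsilon)\le\mu$, this implies
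$$\|\Pi\rho\|^2\le(1+\epsilon)\kappa\xi(r)^2+\mu\kappa\xi_0^2+\frac C\epsilon(\kappa B^2+D^3\bar\Delta^2). \tag{17}$$

*Control of $u_1$.* We have $\langle\rho,\dot\chi_w\rangle=-\xi'(w)$ and $\xi(R)=0$. Integration by parts in $w$ gives
$$2\langle\rho,u_1\rangle=\kappa\lambda(r)\xi(r)^2+\kappa\int_r^R\lambda'\xi^2+2\kappa\lambda(r)z(r)\xi(r)+2\kappa\int_r^R(\lambda z)'\xi.$$
Here $\lambda(r)\ge1+2\epsilon$ and $\lambda'(w)=\epsilon/(Tw)+1/R\le2/w$, so that $|(\lambda z)'(w)|\le C\bar\Delta/w$. The last two terms are therefore bounded in absolute value by
$$\epsilon\kappa\xi(r)^2+\kappa\int_r^R\frac{\epsilon}{Tw}\xi(w)^2dw+\frac C\epsilon\kappa T^2\bar\Delta^2.$$
By (10) and $\kappa R\le1/100$,
$$2\|u_1\|^2\le36\kappa^2\int_r^R(\xi^2+z^2)\le\frac\kappa R\int_r^R\xi^2+C\kappa\bar\Delta^2.$$
The two integrals of $\xi^2$ add up to $\kappa\int\lambda'\xi^2$. Hence
$$2\langle\rho,u_1\rangle-2\|u_1\|^2\ge(1+\epsilon)\kappa\xi(r)^2-\frac C\epsilon\kappa T^2\bar\Delta^2. \tag{18}$$

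*Control of $u_2$.* By (4), $\mu\kappa r\le3/100$. Thus
$$2\langle\rho,u_2\rangle-2\|u_2\|^2\ge\mu\kappa\Big(2\xi_0(\xi_0+z_0)-\tfrac12(\xi_0^2+z_0^2)\Big)\ge\mu\kappa(\xi_0^2-3z_0^2). \tag{19}$$

When (17), (18) and (19) are inserted in (16), the terms in $\xi(r)$ and $\xi_0$ cancel. Since $T\le C\ln n$, Lemma 2.1 gives
$$\mathbb E\|\mathbb E_G\widehat h-h\|^2\le\|h-\Pi h\|^2+\frac C\epsilon\Big(\frac{D^3}n+\kappa\langle h,\omega_r\rangle^2+\kappa B^2\Big). \tag{20}$$

**Upper bound for the variance.** Let $\lambda_0(w)=\lambda(w)-w/R\in[0,1+3\epsilon]$. Then $\widehat h-\mathbb E_G\widehat h=N_1+N_2-N_3$, with
$$\begin{aligned}
N_1&=\widehat t-\bar t-\kappa\int_r^R\lambda\,\langle\widehat t-\bar t,\chi_R-\chi_w\rangle\dot\chi_w\,dw-\mu\kappa\langle\widehat t-\bar t,\chi_r\rangle\chi_r,\\
N_2&=\mu\kappa\,\nu(\chi_r-\omega_r)\chi_r+\kappa\,\nu(\chi_R)\int_r^R\lambda\dot\chi_w\,dw-\kappa\int_r^R\frac wR\,\nu(\chi_w)\dot\chi_w\,dw,\\
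N_3&=\kappa\int_r^R\lambda_0\,\nu(\chi_w)\dot\chi_w\,dw.
\end{aligned}$$
By (10), $\|N_1\|\le(1+3\kappa R+\mu\kappa r)\|\widehat t-\bar t\|$, so $\mathbb E\|N_1\|^2\le CD^3/n$. For $N_2$, we use Lemma 2.1 and (9), together with (10) for the second term and Minkowski's inequality for the third. This gives $\mathbb E\|N_2\|^2\le C\mu^2\kappa^2/n$.

The term $N_3$ is the centred average of the $Z_i(u)$, $i>n_1$, for the $\mathbb L^2(A)$-valued function
$$u(y)=\frac\kappa{G(y)}\int_r^R\lambda_0(w)\chi_w'(y)\dot\chi_w\,dw.$$
By (9), $\int_A\|u(y)\|dy\le C\kappa$. Moreover $0\le u(y)(x)\le(1+3\epsilon)\kappa\,k(a-x,a-y)/G(y)$, where, with $\varrho^2=s^2+s'^2$,
$$k(s,s')=\frac2\pi\int_r^R\frac s{w^3}e^{-\varrho^2/(2w^2)}dw=\frac2\pi\,\frac s{\varrho^2}\,e(\varrho),\qquad e(\varrho)=e^{-\varrho^2/(2R^2)}-e^{-\varrho^2/(2r^2)}.$$
Since $0\le e(\varrho)\le1$, polar coordinates and Frullani's integral give
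$$\iint_{\mathbb R_+^2}k^2=\frac1\pi\int_0^\infty e(\varrho)^2\frac{d\varrho}\varrho\le\frac1\pi\int_0^\infty e(\varrho)\frac{d\varrho}\varrho=\frac T\pi,\qquad\iint_{\mathbb R_+^2}s'k^2\le CR.$$
By Section 5.1,
$$\frac{y^2f_Y(y)}{G(y)^2}\le v(P)+C(a-y)+C\|G-\bar F_X\|_\infty.$$
Both $T\,\mathbb E\|G-\bar F_X\|_\infty$ and $Tn_1/n$ are bounded. Applying (8), we obtain
$$\mathbb E\|N_3\|^2\le(1+C\epsilon)\frac{v(P)\kappa^2T}{\pi n}+\frac{C\kappa^2}{\epsilon n}.$$
Finally, $\|N_1+N_2-N_3\|^2\le(1+\epsilon)\|N_3\|^2+C\epsilon^{-1}(\|N_1\|^2+\|N_2\|^2)$ and $\kappa^2\le CD^3$. Adding (20) ends the proof. $\square$

### 5.4. Proof of Theorem 3.1

**Upper bounds.** Take $R=R_0$ and $r=n^{-1/(2\beta+2)}$. By $(\mathcal M_1)$, $r/R$ is bounded by a negative power of $n$ for large $n$. We have $B=0$, $\ln(R/r)\le\ln(n)/(2\beta+2)+C$ and, by (3), $\langle h,\omega_r\rangle^2\le C/n$. Proposition 3.1 with $\epsilon=1/3$ gives the order.

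If $D^3=o(\kappa^2\ln n)$, then $D=o(\ln n)$, and we take
$$\epsilon=\big(D^3/(\kappa^2\ln n)\big)^{1/4}. \tag{21}$$
This tends to $0$ and is at least $c(\ln n)^{-1/4}$, so (4) holds for large $n$. Since $\epsilon^{-3}D^3=o(\kappa^2\ln n)$, we get the upper bound with the stated constant.

**Lower bound of order $\kappa^2\ln(n)/n$.** We use Theorem 4.1(i), whose proof below is independent of this section. Take any sequence of models with $D\le\ln n$, and estimators whose regret is within $1/n$ of the infimum. By the upper bound, this regret is at most $n^{-1+o(1)}$. It is also at least the risk at any $P_0\in\mathcal P_0$. Theorem 4.1(i) with $p=1$, and $\sup_{\mathcal P_0}v=v^*$, give
$$\inf_{\widehat h}\mathcal R_n(\widehat h)\ge(1-o(1))\frac{v^*\kappa^2}{2\pi(\beta+1)}\frac{\ln n}n.$$
The sequence of models being arbitrary, this bound is uniform over $D\le\ln n$. It proves the second assertion, and the first one when $D<20$.

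If $D>\ln n$, then $\kappa^2\ln n\le\Phi^2D^3$. It only remains to prove the lower bound $cD^3/n$ for $D\ge20$.

**Lower bound of order $D^3/n$.** Let $P_0$ be exponential with rate $M/2$. Divide $[a_0,a]$ into $N=\lfloor D/20\rfloor$ equal blocks, and each block into $m_0$ cells of length $w$, where $m_0\ge2$ is a constant chosen below. Then $wD\le40a/m_0$. In cell $i$, place a rescaled copy $\psi_i$ of a fixed smooth nonnegative bump, with $\|\psi_i\|=1$ and $(\int\psi_i)^2\ge w/2$.

Let $\kappa(x)=\sum_j\varphi_j(x)^2\le\Phi D$. By the choice of $a_0$, $\int_{a_0}^a\kappa(x)dx\ge D/2$. For $x$ in cell $i$, test $\psi_i$ against the unit vector $t\in S$ with $t(x)=\sqrt{\kappa(x)}$. This gives
$$\sqrt{\kappa(x)}\le\sqrt{2/w}\,\|\Pi\psi_i\|+w\sqrt{\Phi D^3}.$$
Squaring and integrating, we get $D/2\le4\sum_i\|\Pi\psi_i\|^2+2a\Phi w^2D^3$. We can thus fix $m_0$ so that $\sum_i\|\Pi\psi_i\|^2\ge D/10$.

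Take for the $g_j$ all the functions $\alpha(\psi_i-\psi_{i'})$ with $i<i'$ in a common block, and for the $\Gamma_j$ their compactly supported primitives. Within one block,
$$\sum_{i<i'}\|\Pi(\psi_i-\psi_{i'})\|^2=m_0\sum_i\|\Pi\psi_i\|^2-\Big\|\Pi\sum_i\psi_i\Big\|^2\ge m_0\Big(\sum_i\|\Pi\psi_i\|^2-1\Big).$$
Summing over the $N\le D/20$ blocks gives $\Sigma_1\ge c\alpha^2D$.

Each $\Gamma_j$ is supported in its block, and each block carries a bounded number of them. Moreover $\|g_j\|\le C\alpha$, $\|\Gamma_j\|_2\le C\alpha/D$ and $\|\Gamma_j\|_1\le C\alpha D^{-3/2}$. By (14), $\Sigma_2\le Cn\alpha^4/D$.

Choose $\alpha=c_1D/\sqrt n$. By $(\mathcal M_1)$,
$$\|\Gamma_\theta^{(k)}\|_\infty\le C\alpha D^{k-1/2}\le Cc_1D^{k-\beta-1}.$$
So $\Gamma_\theta$ is admissible, at scale $1/D$, for small $c_1$. Lemma 5.1(a) gives $\mathcal R_n(\widehat h)\ge(cc_1^2-Cc_1^4)D^3/n$, and we take $c_1$ small enough. $\square$

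### 5.5. Proof of Theorem 3.2

For estimators in $S$, $\mathcal E(\widehat h,P)=\|\widehat h-\Pi h\|^2\ge0$. The first infimum is therefore at least the second, which we denote by $\mathsf m$. Let $w=n^{-1/(2\beta+3)}$.

**Upper bound.** Take $\widehat h=\sum_j\widehat I(\varphi_j-\varphi_j(a)\omega_w)\varphi_j$. Lemma 2.1, (3) and (9) give
$$\mathbb E\|\widehat h-\Pi h\|^2\le C\Big(\frac{D^3}n+\frac\kappa{nw}+\kappa w^{2\beta+2}\Big)\le C\Big(\frac{D^3}n+\kappa n^{-p_0}\Big).$$

**Lower bound.** Let $P_0$ be exponential with rate $M/2$. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$, and set $\Gamma(x)=c_1w^{\beta+1}\psi((x-a)/w)$. By (11), $n\mathsf d(\pm\Gamma)\le Cc_1^2$. For small $c_1$, the functions $\pm\Gamma$ are thus admissible, and the laws of the two samples are at total variation distance at most $1/2$.

By (12), $\mathcal E(\widehat h,P_\Gamma)+\mathcal E(\widehat h,P_{-\Gamma})\ge2\|\Pi g\|^2$ for every sample. Hence, under one of the two laws, the excess loss is at least $\|\Pi g\|^2$ with probability at least $1/4$. By (13),
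$$\|\Pi g\|^2\ge c\kappa n^{-p_0}-CD^3/n.$$
This proves the last assertion, and shows that $4\mathsf m\ge c\kappa n^{-p_0}-CD^3/n$. Theorem 3.1 gives $\mathsf m\ge cD^3/n$. The two bounds together give the result. $\square$

### 5.6. Proof of Theorem 4.1

**Proof of (i).** Fix $P_0\in\mathcal P_0$ and $0<\delta<(p-p_0)/2$. Constants may now depend on $P_0$ and $\delta$. Set
$$\alpha^2=n^{-p+\delta},\qquad r=n^{-(p-2\delta)/(2\beta+2)},\qquad R=n^{p-1-2\delta},\qquad J=\lfloor\delta^{-1}\ln(R/r)\rfloor.$$
Then $R\le n^{-2\delta}$ and $J\delta\sim((p-2\delta)/p_0-1)\ln n$.

Let $\zeta$ be smooth with values in $[0,1]$, equal to $1$ on $[a-\sqrt R,a]$ and to $0$ outside $[a-\sqrt R-r,a+r]$, with $\|\zeta^{(k)}\|_\infty\le C_kr^{-k}$. For $1\le j\le J$, define
$$w_j=re^{j\delta},\qquad\Gamma_j(x)=\alpha\,\zeta(x)\exp\big(-(x-a)^2/(2w_j^2)\big).$$

We have $\|\Gamma_\theta^{(k)}\|_\infty\le C_kJ\alpha r^{-k}$ and $J\alpha r^{-\beta-1}=Jn^{-\delta/2}\to0$. Hence all the $\Gamma_\theta$ are admissible for large $n$. By (11),
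$$n\mathsf d(\Gamma_\theta)\le CnJ^2\alpha^2R=CJ^2n^{-\delta}\to0,$$
and $\gamma\to1$. The supports shrink to $\{a\}$, so $q\to1/v(P_0)$.

*Control of $\Sigma_1$.* We have $\Gamma_j(a)=\alpha$, $\|\Gamma_j\|_1\le C\alpha w_j$ and $D^{3/2}R\to0$. By (13),
$$\Sigma_1\ge(1-o(1))J\kappa\alpha^2/3. \tag{22}$$
In particular, $\mathcal R_n(\widehat h_n)=o(\Sigma_1)$.

*Control of $\Sigma_2$.* At points of $A$ where $\zeta\ne1$, we have $(a-x)/w_j\ge n^\delta$. Thus $g_j(a-s)=\alpha sw_j^{-2}e^{-s^2/(2w_j^2)}$, up to a uniform error smaller than any power of $n$. With $\sigma_{jk}^{-2}=w_j^{-2}+w_k^{-2}$, Gaussian integrals give
$$0\le\int_A\Gamma_j\Gamma_k\le\alpha^2\sqrt{\frac\pi2}\,\sigma_{jk},\qquad|\langle g_j,g_k\rangle|\le\alpha^2\Big(\sqrt{\frac\pi2}\,\frac{\sigma_{jk}^3}{w_j^2w_k^2}+\frac1n\Big).$$
The product of the two main terms is $\alpha^4\pi/(8\cosh^2((j-k)\delta))$, and the terms $1/n$ contribute $o(\alpha^4)$ to the double sum in (14).

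Since $\|g_j\|\le C\alpha w_j^{-1/2}$, the integrals of $\Gamma_j\Gamma_k$ over $[a,a+r]$ contribute at most $\alpha^2r(\sum_j\|g_j\|)^2\le C\alpha^4$. The last term of (14) is at most $C\alpha^2\sum_jw_j^{1/2}=o(\alpha^2)$.

Finally, $\mathbf E\tau_j^2=2/15$, $\mathbf E\tau_j\tau_k=1/9$ for $j\ne k$, and $\sum_{i\ne0}\cosh^{-2}(i\delta)\le2/\delta$. As $J\to\infty$, (14) gives
$$\Sigma_2\le(1+o(1))\frac{n\alpha^4J}{v(P_0)}\,\frac\pi8\Big(\frac2{15}+\frac2{9\delta}\Big)\le(1+o(1))\frac{\pi n\alpha^4J(1+\delta)}{36\,\delta\,v(P_0)}. \tag{23}$$

By Lemma 5.1(b), (22) and (23),
$$\mathbb E_{P_0}\|\widehat h_n-h_0\|^2\ge(1-o(1))\frac{\Sigma_1^2}{4\Sigma_2}\ge(1-o(1))\frac{v(P_0)\kappa^2}{\pi n}\,\frac{J\delta}{1+\delta}.$$
Letting $n\to\infty$ and then $\delta\to0$ proves (6).

**Proof of (ii).** Choose $\epsilon$ as in (21). For $p=1$, the estimator of Section 5.4 has the required properties, by Proposition 3.1 and (i).

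For $p<1$, let $r=n^{-p/(2\beta+2)}$ and $R=n^{p-1}$. Then (4) holds for large $n$, and $\ln(R/r)=(p/p_0-1)\ln n$. Set aside $n_2=\lceil n/\ln n\rceil$ observations. From these alone, compute
$$\widehat B=\widehat I(\chi_{R_0}-\chi_R)-\langle\widehat t,\chi_{R_0}-\chi_R\rangle.$$
Lemma 2.1 and (15) give $\mathbb E(\widehat B-B)^2\le C/(n_2R)$, uniformly over $\mathcal P$. Put $\eta=\ln(n)/(n_2R)\le n^{-p}\ln^2n$. Let $\widehat h_n=\widehat h_{r,R}$ if $\widehat B^2\le\eta$, and $\widehat h_n=\widehat h_{r,R_0}$ otherwise. Both estimators are computed from the other $n-n_2$ observations.

By independence, Proposition 3.1 and (3),
$$\mathbb E_P\,\mathcal E(\widehat h_n,P)\le n^{-p+o(1)}+C\epsilon^{-3}\kappa B^2\,\mathbb P(\widehat B^2\le\eta).$$
Since $B^2\mathbf 1_{\{\widehat B^2\le\eta\}}\le2\eta+2(\widehat B-B)^2$, the regret is at most $n^{-p+o(1)}$.

Under $P_0\in\mathcal P_0$, we have $B=\langle h,\omega_r\rangle=0$. The estimator $\widehat h_{r,R_0}$ then has risk $O(\kappa^2\ln(n)/n)$, and it is selected with probability at most $C/\ln n$. The estimator $\widehat h_{r,R}$ has risk at most $(1+o(1))v(P_0)\kappa^2\ln(R/r)/(\pi n)$. Together with (i), this proves (ii). $\square$

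### 5.7. Proof of Corollary 4.1

Suppose that the inequality holds for infinitely many $n$, and work along these values. Fix $P_0\in\mathcal P_0$. A model with $D_m\asymp\ln n$ shows that the risk at $P_0$ is $O(\ln^3(n)/n)$. Relative to a model with $D_m\asymp\ln^2n$, the regret is at most $n^{-1+o(1)}$, and $\kappa\asymp\ln^2n$. By Theorem 4.1(i), the risk at $P_0$ is then at least of order $\ln^5(n)/n$. This is a contradiction. $\square$

### 5.8. Proof of Lemma 5.1

A finite regret implies $\mathbb E_{P_0}\|\widehat g\|^2<\infty$. The ratios $f_\theta/f_0$ and their derivatives in $\theta$ are bounded, so we may differentiate under the expectation.

The function $\tau_j$ vanishes at $\theta_j=\pm1$ and has derivative $-\theta_j$. Hence $\mathbf E[\theta_jF(\theta)]=\mathbf E[\tau_j\partial_jF(\theta)]$ for $F$ of class $C^1$. Apply this to $F(\theta)=\mathbb E_\theta\langle\widehat g,g_j\rangle$ and sum over $j$. With $W=\sum_{i=1}^nV_\theta(Y_i)$, identity (12) becomes
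$$\mathcal R_n(\widehat h)\ge\mathbf E\,\mathcal E(\widehat h,P_\theta)=\Sigma_1+\mathbf E\|\widehat g\|^2-2\mathbf E\langle\widehat g,W\rangle.$$
Given $\theta$, the $V_\theta(Y_i)$ are independent and centred. So $\mathbf E\|W\|^2=\Sigma_2$, and (a) follows by completing the square.

For (b), write $l=f_\theta/f_0$, $\Lambda=\prod_il(Y_i)$ and $\mathsf d=\mathsf d(\Gamma_\theta)$. The Cauchy–Schwarz inequality gives
$$\mathbf E\langle\widehat g,W\rangle\le\big(\mathbb E_{P_0}\|\widehat g\|^2\big)^{1/2}\big(\mathbf E[\Lambda\|W\|^2]\big)^{1/2}.$$
Since $\mathbb E_\theta l=1+\mathsf d$ and $\mathbb E_\theta V_\theta=0$,
$$\mathbb E_\theta[\Lambda\|W\|^2]=n(1+\mathsf d)^{n-1}\mathbb E_\theta[l\|V_\theta\|^2]+n(n-1)(1+\mathsf d)^{n-2}\big\|\mathbb E_\theta[(l-1)V_\theta]\big\|^2.$$
As $\mathbb E_\theta(l-1)^2\le\|l\|_\infty\mathsf d$, the right-hand side is at most $\gamma n\,\mathbb E_\theta\|V_\theta\|^2$. This proves (b).

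Finally, (7) gives
$$\frac{\partial f_\theta(y)}{\partial\theta_j}=-\frac{\Gamma_j(y)\bar F_\theta(y)}y+\int_y^\infty\frac{\Gamma_j(x)\bar F_\theta(x)}{x^2}dx.$$
The integral is bounded by $\|\Gamma_j\|_1/a_0^2$ and vanishes for $y\ge b$. On $(0,b]$ we have $f_\theta\ge f_0(b)$, which also gives $q\le C$. Splitting $V_\theta$ according to these two terms and applying Minkowski's inequality yields (14). $\square$

## References

K. E. Andersen and M. B. Hansen. Multiplicative censoring: density estimation by a series expansion approach. *J. Statist. Plann. Inference*, 98:137–155, 2001.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* 20, 2007.

D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.*, 56:36–67, 2020.

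S. Brenner Miguel, J. Johannes, and M. Siebel. Multiplicative deconvolution under unknown error distribution. *Electron. J. Stat.*, 18:4795–4850, 2024.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535, 1996.

E. Brunel, F. Comte, and V. Genon-Catalot. Nonparametric density and survival function estimation in the multiplicative censoring model. *TEST*, 25:570–590, 2016.

G. Chagny, F. Comte, and A. Roche. Adaptive estimation of the hazard rate with multiplicative censoring. Preprint hal-01362694v1, 2016.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

J. Johannes and M. Siebel. Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516, 2026.

A. Juditsky, P. Rigollet, and A. B. Tsybakov. Learning by mirror averaging. *Ann. Statist.*, 36:2183–2206, 2008.

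W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. arXiv:1912.10784, 2019.

P. Rigollet and A. B. Tsybakov. Linear and convex aggregation of density estimators. *Math. Methods Statist.*, 16:260–280, 2007.

A. B. Tsybakov. Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, pages 303–313. Springer, 2003.

Y. Vardi. Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika*, 76:751–761, 1989.

T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.
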